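# A Square-Root Law for the Data-Driven Regulation of Underactuated Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how freely the $n$ firing rates of an unknown linear-threshold network can be set with $m\le n$ inputs. Suppose that the state is measured, that $m\ge n^\delta$ for a fixed $\delta>0$, and that the input weights are i.i.d., symmetric, sub-Gaussian and nonzero. We build a static and an integral controller, both randomized, from $m$ fully saturated samples. With high probability over the input weights, and for sufficiently large gain, each brings the state from any initial condition close to any reference in a cube whose side is a fraction of order $\sqrt{m/n}$ of the firing range. The network need not be stable. The root-mean-square error is small relative to the cube once the sampling period is a small multiple of $m/n$ time constants. We also prove a matching converse for networks whose connectivity has bounded spectral norm and whose self-excitation is uniformly weaker than the leak. For these, no input matrix and no controller, even one that knows the model, can cover a cube of larger order. On cubes of the optimal order, the sampling requirement is necessary up to a logarithmic factor.

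## I. Introduction

Linear-threshold networks are a standard model for the firing rates of interacting neural populations. In stimulation experiments their weights are unknown, and a few electrodes act on many nodes at once. Linear theory is pessimistic about this situation: the time averages of a stable linear system with $m$ inputs lie in a subspace of dimension at most $m$. Thresholds remove this obstruction, because a rapidly varying input can have different average effects on different nodes. This paper measures how much is gained, and shows how to obtain the gain directly from data.

### Literature review

Our starting point is the work of Wang, Duong-Tran and Cortés [1]. They pose the problem of driving an unknown linear-threshold network to a reference, and obtain feedforward and integral controllers from linear matrix inequalities (LMIs). Their method discards saturated measurements and needs $n+m$ unsaturated ones per node. Its LMIs are feasible only if the input matrix has rank $n$ (Remark II.1). Yet their arousal case study has fifteen nodes, fifteen integrators and one input, which prompts the question studied here.

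Identification of these networks is treated in [2], and model-based inhibition of a subnetwork in [3]. The recent work [4] exploits saturation to design identification experiments with as few as two inputs, but its tracking theorem assumes an invertible input matrix.

Nonlinearities are known to compensate for missing inputs. Examples are the controllability of leak-free sigmoidal networks [5], selective spiking under a common stimulus [6], and temporally dithered retinal stimulation [7]. Averaging a nonlinearity by dither is classical [8]. A square-root law also governs passive-matrix displays [9], whose pixels are uncoupled and respond to root-mean-square voltage. We are not aware of such a law for recurrent networks or for arbitrary input matrices.

The closest mathematical results concern static learning problems. Alon, Gonen, Hazan and Moran [10] determine the best margin with which averages of halfspaces can realize all labelings of $n$ points in fixed dimension. Bubeck, Eldan, Lee and Mikulincer [11] fit labels in high dimension by perturbing a Gaussian weight vector with a Hermite-weighted sum of the data points. Our input signal uses that construction. Their estimate concerns aggregate correlation and loses logarithmic factors, and their networks use signed output weights, which time averaging does not provide. We prove an estimate for each node separately, without logarithmic loss and uniformly in an unknown offset. This is what allows us to close the loop.

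### Statement of contributions

We first show that, under an incoherence condition on the input matrix, one saturating pulse per channel yields a random input that gives every node a private binary control on average (Theorem III.2). For the random input weights described above, with $m\ge n^\delta$ and $n$ large, the condition holds with high probability and the private control has strength of order $\sqrt{m/n}$.

This yields two global controllers for cubes of references of that radius. Neither identifies the connectivity, but both need a bound on the recurrent drive. The static controller uses a gain proportional to that bound, and the center of its cube depends on the network (Theorem IV.1). The integral controller uses a larger gain, works around the middle of the firing range, and has zero time-averaged error under bounded causal disturbances (Theorem V.1).

We then prove that the radius is optimal in order, and the sampling rate optimal up to a logarithm, for every network with bounded spectral norm and weak self-excitation (Theorem VI.2). This converse covers unstable and multistable networks, all input matrices and all controllers. Finally, for any input matrix without zero rows, we characterize up to boundary points the references that can be regulated regardless of the network (Proposition VII.1).

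### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_i$ for the $i$th row of $B$, and $Q(r^0,\varepsilon)=r^0+[-\varepsilon,\varepsilon]^n$ for the cube of radius $\varepsilon$. The maps
$$\operatorname{sat}_R(y)=\max\{-R,\min\{y,R\}\},\qquad \operatorname{sat}=\operatorname{sat}_1,$$
and $\operatorname{sign}$, with $\operatorname{sign}0=1$, act componentwise. The Hermite polynomials are defined by $e^{ty-t^2/2}=\sum_k H_k(y)t^k/k!$. For a standard normal variable $N$, let $\Phi(y)=\mathbb E\operatorname{sign}(y+N)$. All derivatives of $\Phi$ are bounded, the first three by $1$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Problem Formulation

The model of [1], with its disturbance $\omega$, is
$$\tilde x(t+1)=\alpha\tilde x(t)+[\tilde W\tilde x(t)+\tilde Bu(t)+\omega(t)]_0^s,$$
where $\alpha\in(0,1)$ and $[\cdot]_0^s$ clips to $[0,s]$. Set $x=2(1-\alpha)\tilde x/s-\mathbf 1$, so that the firing range becomes $[-1,1]^n$. Then
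$$x(t+1)=\alpha x(t)+(1-\alpha)z(t),\qquad z(t)=\operatorname{sat}\big(Wx(t)+Bu(t)+d(t)\big),\tag{1}$$
with $W=\tilde W/(1-\alpha)$, $B=2\tilde B/s\in\mathbb R^{n\times m}$ and $d=(W-I)\mathbf 1+2\omega/s$. When (1) arises by Euler discretization, as in [2], the number $1-\alpha$ is the sampling period divided by the time constant, and $W$ and $B$ do not depend on it.

As in [1], the state is measured, $\alpha$ and $s$ are known, and $u$ is unconstrained. In particular, two consecutive states determine $z(t)$. For the design we assume that a number $L\ge1$ is known such that
$$\sum_j|W_{ij}|+|d_i(t)|\le L\quad\text{for all }i,t.\tag{2}$$

**Remark II.1** *(The LMI designs require full actuation):* The conditions of [1, Theorem IV.4] make $\alpha I+\tilde W+\tilde BK_1$ Schur stable and impose $\tilde W+\tilde B(K_1+K_2)=(1-\alpha)I$. A nonzero $v$ with $v^\top\tilde B=0$ would be a left eigenvector of the first matrix with eigenvalue $1$. The conditions of [1, Theorem V.4] make $\tilde BK_2$ invertible, by [1, Proposition V.5]. Both therefore force $\operatorname{rank}B=n$. □

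With fewer inputs, exact convergence is exceptional. Suppose that $d$ is constant and $x(t)\to r\in(-1,1)^n$. Then $z(t)\to r$, the thresholds are eventually inactive, and $(I-W)r-d\in\operatorname{image}(B)$. We therefore allow a small error.

**Problem 1.** For (1) with unknown $W$, $B$ and $d$, design from samples a controller that, for any reference $r$ in a cube of radius $\varepsilon$, brings every initial state in $[-1,1]^n$ near $r$ and keeps it there, with an error per node much smaller than $\varepsilon$. Determine how large $\varepsilon$ can be.

Asking for a whole cube means that the $n$ rates are prescribed independently.

## III. Data-Based Decoupling of the Nodes

In this section we construct, from saturated samples, an input that addresses the nodes individually on average.

### A. Saturated data

Assume that $B$ has no zero entry. Apply one pulse of amplitude $\Gamma\ge(L+1)/\min_{i,k}|B_{ik}|$ on each channel in turn, and collect the $m$ responses $z$ as the columns of a matrix $Z$. By (2), $Z=\operatorname{sign}(B)$, whatever the states during the experiment.

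Define the unit vectors $a_i=Z_i^\top/\sqrt m$. Write $B_i=\lambda_ib_i^\top$ with $\lambda_i=\|B_i\|$, and put $\rho_{ij}=b_i^\top a_j$.

**Assumption 1** *(Incoherence):* There are a known integer $q\ge1$ and known numbers $\vartheta\in(0,1]$, $\Lambda\ge1$ and $\lambda>0$ such that, with $\mu=n^{-1/q}$:

1. $\lambda_i\ge\lambda$ and $\rho_{ii}\ge\vartheta$ for all $i$;
2. $|\rho_{ij}|\le\mu$ and $|a_i^\top a_j|\le\mu$ for all $i\ne j$;
3. $\sum_j\rho_{ij}^2\le\Lambda^2$ for all $i$.

This is a prior hypothesis on $B$ alone. The results based on it remain valid for any other unit vectors $a_i$ that satisfy it.

**Lemma III.1** *(Random input weights):* Let the entries of $B$ be independent draws from a fixed symmetric sub-Gaussian law with no atom at zero. Fix $\delta>0$ and let $n^\delta\le m\le n$. For $n$ large, with probability at least $1-1/n$, Assumption 1 holds with
$$q=\lceil3/\delta\rceil,\qquad \Lambda=C\sqrt{n/m},\qquad \lambda=c\sqrt m,$$
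and $\lambda_i\le4\lambda$ for all $i$. The constants $\vartheta,c,C$ depend only on the law.

*Proof.* Normalize the variance to one. By Bernstein's inequality [12], outside an event of probability $Cne^{-cm}$, every row satisfies
$$\sqrt m/2\le\lambda_i\le2\sqrt m,\qquad \sum_k|B_{ik}|\ge m\,\mathbb E|B_{11}|/2.$$
This gives item 1 with $\lambda=\sqrt m/2$ and $\vartheta=\mathbb E|B_{11}|/4$.

For $i\ne j$, both $B_iZ_j^\top$ and $Z_iZ_j^\top$ are sums of $m$ independent centered sub-Gaussian variables. Outside an event of probability $Cn^2\exp(-cm^{1/3})$, all these sums have modulus at most $m^{2/3}/2$. Item 2 follows because $m^{-1/3}\le\mu$.

Finally, $\|Z\|\le C\sqrt n$ outside an event of probability $2e^{-n}$ [12, Theorem 4.4.5]. Since $\sum_j\rho_{ij}^2=\|Zb_i\|^2/m$, item 3 follows. ∎

### B. The decoupling input

Define
$$\psi=\frac{(-1)^qH_{2q}}{\sqrt{(2q)!}},\qquad \kappa=\mathbb E[\psi(N)\Phi'(N)]=\frac{\sqrt{(2q)!}}{\sqrt\pi\,4^q\,q!}\in(0,1).$$
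The value of $\kappa$ is obtained by expanding $\mathbb E[e^{tN-t^2/2}\Phi'(N)]=\pi^{-1/2}e^{-t^2/4}$ in $t$. Set
$$\theta=\frac{\kappa\vartheta^{2q}}8,\qquad \beta=\frac\theta\Lambda,\qquad \varepsilon_*=\frac{\kappa\vartheta^{2q+1}}{12}\,\beta.\tag{3}$$
Then $\varepsilon_*\le\theta\le1/8$. In the setting of Lemma III.1, $\varepsilon_*$ is a constant multiple of $\sqrt{m/n}$.

Given a command $\sigma\in\{-1,1\}^n$, draw independent standard Gaussian vectors $g,h\in\mathbb R^m$ and form
$$U(\sigma)=h+g+\beta\sum_{j=1}^n\sigma_j\,\psi(a_j^\top g)\,a_j.\tag{4}$$
This requires two matrix-vector products with the data matrix.

At node $i$, the term carrying $\sigma_i$ has size of order $\beta$, while the other terms of the sum can together have size of order $\theta$. The next result shows that the small term nevertheless decides the direction of the mean response.

**Theorem III.2** *(A private control for every node):* Let Assumption 1 hold, let $n\ge n_0(q,\vartheta)$, and let the gain $\gamma$ satisfy $\gamma\lambda\ge(L+1)/\theta$. There are odd functions $\phi_i:\mathbb R\to[-1,1]$, with Lipschitz constant at most $1/(\gamma\lambda)$, such that
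$$\sigma_i\Big(\mathbb E\operatorname{sat}\big(w+\gamma B_iU(\sigma)\big)-\phi_i(w)\Big)\ge3\varepsilon_*\tag{5}$$
for every node $i$, every command $\sigma$ and every offset $|w|\le L$.

*Proof.* Here $C$ depends only on $q$. We use three standard Gaussian facts [13], for unit vectors $a,b$:

- $\mathbb E[H_k(a^\top g)\mid b^\top g]=(a^\top b)^kH_k(b^\top g)$, and $\mathbb EH_k(N)^2=k!$.
- $\mathbb E[H_{k+1}(a^\top g)f(g)]=\mathbb E[H_k(a^\top g)\,\partial_af(g)]$ for smooth $f$ with polynomially bounded derivatives, where $\partial_a$ is the derivative along $a$.
- $\|P(g)\|_{L^p}\le(p-1)^{k/2}\|P(g)\|_{L^2}$ for $p\ge2$ and polynomials $P$ of degree at most $k$.

For $k\ge q$, the matrix $[(a_j^\top a_l)^k]_{j,l}$ has unit diagonal and off-diagonal entries of modulus at most $1/n$. Its norm is therefore at most $2$. Hence, for any real coefficients $c_l$,
$$\Big\|\sum_lc_lH_k(a_l^\top g)\Big\|_{L^2}^2\le2\,k!\sum_lc_l^2\qquad(k\ge q).\tag{6}$$

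*Step 1: smoothing.* Fix $i$ and put
$$D_j=\beta\rho_{ij}\psi(a_j^\top g),\qquad X(\sigma)=b_i^\top g+\sum_j\sigma_jD_j,\qquad F(\tau,\sigma)=\mathbb E\,\Phi(\tau+X(\sigma)).$$
If $\chi$ is uniform on $[-1,1]$, then $\operatorname{sat}(y)=\mathbb E\operatorname{sign}(y+\chi)$. Integrating over $h$ gives
$$\mathbb E\operatorname{sat}\big(w+\gamma B_iU(\sigma)\big)=\mathbb E_\chi F\Big(\frac{w+\chi}{\gamma\lambda_i},\sigma\Big).$$
Let $\bar F(\tau)$ be the average of $F(\tau,\sigma)$ over all commands, and define
$$\phi_i(w)=\mathbb E_\chi\bar F\Big(\frac{w+\chi}{\gamma\lambda_i}\Big).$$
Since $\psi$ is even, the substitution $(g,\sigma)\mapsto(-g,-\sigma)$ changes the sign of $X$. Thus $\phi_i$ is odd. Its Lipschitz bound follows from $|\Phi'|\le1$. By the condition on $\gamma$, it remains to prove
$$\sigma_i\big(F(\tau,\sigma)-\bar F(\tau)\big)\ge3\varepsilon_*\qquad\text{for }|\tau|\le\theta.$$
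Fix such a $\tau$. Let $\Delta_j$ denote the change in $F$ when $\sigma_j$ goes from $-1$ to $1$. The bounds below are uniform in the other entries of $\sigma$.

*Step 2: the node's own command.* Let $Y=\sum_{j\ne i}\sigma_jD_j$. By (6), $\|Y\|_{L^2}\le\sqrt2\,\beta\Lambda=\sqrt2\,\theta$. Also $\|D_i\|_{L^2}=\beta\rho_{ii}\le\theta$. We have
$$\Delta_i=\int_{-1}^1\mathbb E\big[D_i\,\Phi'(b_i^\top g+\tau+Y+tD_i)\big]\,dt.$$
The first Gaussian fact gives $\mathbb E[D_i\Phi'(b_i^\top g)]=\beta\kappa\rho_{ii}^{2q+1}$. Using $|\Phi''|\le1$ and the Cauchy–Schwarz inequality,
$$\Delta_i\ge2\beta\rho_{ii}\big(\kappa\rho_{ii}^{2q}-4\theta\big)\ge\beta\kappa\vartheta^{2q+1}=12\varepsilon_*.\tag{7}$$

*Step 3: the other commands.* Let $j\ne i$ and $V=\tau+X(\sigma)-\sigma_jD_j$. The quadratic terms cancel in the Taylor expansion of $\Phi(V+D_j)-\Phi(V-D_j)$, so
$$|\Delta_j|\le2\big|\mathbb E[D_j\Phi'(V)]\big|+C\beta^3|\rho_{ij}|^3.\tag{8}$$
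Write $\partial=\partial_{a_j}$. For $1\le k\le q$,
$$\partial^kV=\rho_{ij}\mathbb 1_{\{k=1\}}+\beta\sum_{l\ne j}\sigma_l\rho_{il}(a_l^\top a_j)^k\,\psi^{(k)}(a_l^\top g).$$
The polynomial $\psi^{(k)}$ is a multiple of $H_{2q-k}$, and $2q-k\ge q$. Hence (6), the third Gaussian fact and $\beta\Lambda\le1$ give
$$\|\partial^kV\|_{L^{2q}}\le C\mu^k.$$

By the chain rule, $\partial^q[\Phi'(V)]$ is a sum of at most $C$ terms of the form
$$\Phi^{(p+1)}(V)\,\partial^{k_1}V\cdots\partial^{k_p}V,\qquad k_1+\dots+k_p=q,\quad k_1,\dots,k_p\ge1.$$
By Hölder's inequality, its $L^2$ norm is at most $C\mu^q=C/n$. Applying the second Gaussian fact $q$ times,
$$\big|\mathbb E[H_{2q}(a_j^\top g)\Phi'(V)]\big|=\big|\mathbb E\big[H_q(a_j^\top g)\,\partial^q[\Phi'(V)]\big]\big|\le C/n.$$
Substituting in (8) and summing,
$$\sum_{j\ne i}\max_\sigma|\Delta_j|\le C\beta\mu+C\beta^3\mu\Lambda^2\le C\beta\mu.\tag{9}$$

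*Step 4: conclusion.* Let $F_+$ and $F_-$ be the averages of $F(\tau,\cdot)$ over the commands whose $i$th entry is $1$ and $-1$, respectively. Then $\bar F=(F_++F_-)/2$, and (7) gives $F_+-F_-\ge12\varepsilon_*$. Changing the other entries one at a time and using (9), we get $|F(\tau,\sigma)-F_{\sigma_i}|\le C\beta\mu$. Therefore
$$\sigma_i\big(F(\tau,\sigma)-\bar F(\tau)\big)\ge6\varepsilon_*-C\beta\mu.$$
This is at least $3\varepsilon_*$ once $Cn^{-1/q}\le\kappa\vartheta^{2q+1}/4$, which defines $n_0$. ∎

## IV. Data-Driven Control with Static Feedback

Theorem III.2 lets us run one relay per node. Let $U_t$ denote (4) with fresh Gaussian vectors at time $t$, write $e(t)=x(t)-r$, and consider
$$u(t)=\gamma\,U_t\big(-\operatorname{sign}e(t)\big).\tag{10}$$
We write $\bar z(t)$ for the expectation of $z(t)$ conditioned on everything that precedes the draw at time $t$. By (1),
$$e(t+1)=\alpha e(t)+(1-\alpha)\big(z(t)-r\big).\tag{11}$$

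**Theorem IV.1** *(Global regulation by static feedback):* Assume the hypotheses of Theorem III.2, and let $W$ and a constant $d$ satisfy (2). There is a point $\bar r$, independent of $\alpha$ and with $\|\bar r\|_\infty\le L/(\gamma\lambda)$, with the following property. For every $r\in Q(\bar r,\varepsilon_*)$ and every initial state, the controller (10) gives
$$\max_i\mathbb E\,e_i(t)^2\le4\alpha^t+4(1-\alpha)\qquad\text{for all }t\ge0.$$

*Proof.* Define $G_i(x)=\phi_i(W_ix+d_i)$. Since $L/(\gamma\lambda)\le\theta\le1/8$, the map $G$ is a contraction of $[-1,1]^n$ in the maximum norm. Let $\bar r$ be its fixed point. Its bound follows from $\phi_i(0)=0$. Each $r\in Q(\bar r,\varepsilon_*)$ lies in $[-1,1]^n$ and satisfies $\|G(r)-r\|_\infty\le2\varepsilon_*$.

Under (10) we have $e_i=-\sigma_i|e_i|$, so (5) gives $e_i(\bar z_i-G_i(x))\le-3\varepsilon_*|e_i|$. Consequently,
$$e_i(\bar z_i-r_i)\le|e_i|\,|G_i(x)-G_i(r)|\le\frac{|e_i|}{\gamma\lambda}\sum_j|W_{ij}||e_j|.$$
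Let $J(t)=\max_i\mathbb E\,e_i(t)^2$. By the Cauchy–Schwarz inequality, the right-hand side has expectation at most $J(t)/2$. Squaring (11) and using $|z_i-r_i|\le2$,
$$J(t+1)\le\alpha^2J(t)+\alpha(1-\alpha)J(t)+4(1-\alpha)^2=\alpha J(t)+4(1-\alpha)^2.$$
The claim follows from $J(0)\le4$. ∎

**Remark IV.2** *(Input size):* By (6) and orthogonality, the drive $B_iu$ has root-mean-square value at most $2\gamma\lambda_i$. In the setting of Lemma III.1, with the smallest admissible gain, this is at most $8(L+1)/\theta$. It thus exceeds the bound on the recurrent drive only by a factor independent of $n$ and $m$. □

The center $\bar r$ depends on the unknown network. We next remove this dependence by raising the gain, and remove the mean error by integration.

## V. Data-Driven Control with Integral Action

We keep the integrator of [1], but feed it back through (4):
$$\xi(t+1)=\xi(t)+e(t),\qquad \zeta(t)=\xi(t)+\frac{e(t)}{1-\alpha},\qquad u(t)=\gamma\,U_t\big(-\operatorname{sign}\zeta(t)\big).\tag{12}$$
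Choose $\xi(0)$ so that $\zeta(0)=0$. For any input, (11) gives $\zeta(t+1)=\zeta(t)+z(t)-r$. Summation by parts in (11) then yields
$$e(t)=\alpha^te(0)+(1-\alpha)\Big(\zeta(t)-(1-\alpha)\sum_{k=1}^{t-1}\alpha^{t-1-k}\zeta(k)\Big).\tag{13}$$

We call a disturbance *causal* if $d(t)$ is chosen before the draw at time $t$. It may depend arbitrarily on the past.

**Theorem V.1** *(Global regulation with disturbance rejection):* Let Assumption 1 hold, let $n\ge n_0(q,\vartheta)$, and let $\gamma\lambda\ge(L+1)/\varepsilon_*$. Consider any $W$ and causal disturbance satisfying (2), any initial state, and any $r\in Q(0,\varepsilon_*)$. The controller (12) gives
$$\max_i\|e_i(t)\|_{L^2}\le2\alpha^t+\frac{24(1-\alpha)}{\varepsilon_*}\qquad\text{for all }t\ge0,\tag{14}$$
and, almost surely,
$$\frac1T\sum_{t=0}^{T-1}x(t)=r+O\Big(\frac{\log T}T\Big).\tag{15}$$

*Proof.* Theorem III.2 applies because $\varepsilon_*\le\theta$. For $|w|\le L$ we have $|\phi_i(w)|\le L/(\gamma\lambda)\le\varepsilon_*$. Hence (5) gives
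$$\operatorname{sign}(\zeta_i)\,(\bar z_i-r_i)\le-\varepsilon_*.$$
We use an exponential drift argument in the manner of [14]. Let $p=\varepsilon_*/8$ and $A(t)=\cosh(p\zeta_i(t))$. Since $|z_i-r_i|\le2$ and $e^{2p}\le2$, Taylor's formula gives
$$A(t+1)\le A(t)+p\sinh(p\zeta_i(t))\,(z_i(t)-r_i)+4p^2A(t).$$
Take conditional expectations and use $|\sinh|\ge\cosh-1$ to obtain
$$\mathbb EA(t+1)\le(1-4p^2)\,\mathbb EA(t)+8p^2.$$
Since $A(0)=1$, it follows that $\mathbb EA(t)\le2$ for all $t$.

The inequality $\cosh y\ge1+y^2/2$ now gives $\|\zeta_i(t)\|_{L^2}\le\sqrt2/p\le12/\varepsilon_*$, and (14) follows from (13). Also $\mathbb P(|\zeta_i(t)|\ge y)\le4e^{-py}$, so $\zeta(t)=O(\log t)$ almost surely, by the Borel–Cantelli lemma. As $\xi-\zeta$ is bounded and $\sum_{t<T}e(t)=\xi(T)-\xi(0)$, we obtain (15). ∎

The mean rates in (15) are exact for every $\alpha$. The instantaneous error of either controller is small compared with $\varepsilon_*$ when $1-\alpha$ is small compared with $\varepsilon_*^2$, which has order $m/n$ for random input weights.

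## VI. Optimality of the Range and of the Sampling Rate

One might expect to do much better by knowing the model, by adapting $B$ to $W$, or by exploiting unstable recurrent dynamics. This section shows that, for a broad class of networks, none of these improves the order of the range.

Let $d$ be constant. We say that $r$ can be *held with accuracy* $\eta>0$ if some trajectory of (1), possibly random, satisfies
$$\limsup_{t\to\infty}\mathbb E\|x(t)-r\|\le\eta\sqrt n.$$
The initial state and the inputs are arbitrary, so this asks for less than Theorems IV.1 and V.1 provide.

**Lemma VI.1** *(Size of the set of responses):* Let $y^0\in\mathbb R^n$, $R\ge1$, and $\mathcal Y_R=\{\operatorname{sat}_R(y^0+Bu):u\in\mathbb R^m\}$. Let $v$ be uniform on $[-1,1]^n$. With an absolute constant $C$:

1. For $0<t\le1$, the set $\mathcal Y_R$ has a Euclidean $t\sqrt n$-net with at most $(2R/t)^{Cm}$ points.
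2. $\mathbb E\sup_{y\in\mathcal Y_1}v^\top y\le C\sqrt{mn}$.
3. If $f$ is $\ell$-Lipschitz on $[-1,1]^n$, then $\mathbb P(f(v)-\mathbb Ef(v)\ge t)\le e^{-t^2/(2\ell^2)}$ for $t>0$.

*Proof.* The functions $i\mapsto y_i^0+B_iu$ form a translate of a vector space of dimension at most $m$, so their pseudo-dimension is at most $m$. Composition with a nondecreasing function does not increase it. Haussler's theorem [15] covers a $[0,1]$-valued class of pseudo-dimension at most $m$ by $e(m+1)(2e/t')^m$ balls of radius $t'$, in $L^1$ of any probability measure. Rescale the range to $[0,1]$, use the uniform measure on the nodes, and take $t'=(t/2R)^2$. This proves item 1.

Item 2 follows from item 1 and Dudley's entropy integral [12, Theorem 8.1.3]. Item 3 is Gaussian concentration [16, Theorem 5.6], since $v$ is the image of a standard Gaussian vector under the $1$-Lipschitz map $\Phi$. ∎

**Theorem VI.2** *(Limits for all input matrices and controllers):* For $M\ge1$ and $w_0\in[0,1)$ there are constants $c_*,C_*>0$ with the following property. Let $\|W\|\le M$ and $W_{ii}\le w_0$ for all $i$. Let $B$ and the constant $d$ be arbitrary, and let $Q(r^0,\varepsilon)\subseteq[-1,1]^n$. The references in this cube that can be held with accuracy $c_*\varepsilon$ lie in a set of relative volume at most

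- (a) $4\exp(-c_*\varepsilon^2n)$, if $\varepsilon\ge C_*\sqrt{m/n}$;
- (b) $2\exp(-c_*n)$, if $1-\alpha\ge C_*\,(m/n)\log(2/\varepsilon)$.

*Proof.* All constants depend only on $M$ and $w_0$. Put $\nu=(1-w_0)/30$, and require $c_*\le\nu/(M+4)$.

*Step 1: reduction to a static condition.* Let $T=\lceil1/(1-\alpha)\rceil$. From (1),
$$z(t)-r=e(t)+\frac{e(t+1)-e(t)}{1-\alpha},\qquad \|z(t)-\operatorname{sat}(Wr+d+Bu(t))\|\le M\|e(t)\|.$$
Suppose that $r$ is held with accuracy $c_*\varepsilon$. Average these relations over $T$ consecutive steps. As the window moves to infinity, the upper limit of the expectation of the left-hand side of (16) below is at most $(M+3)c_*\varepsilon\sqrt n$. Hence there are inputs $u_1,\dots,u_T$ with
$$\Big\|r-\frac1T\sum_{k=1}^T\operatorname{sat}(Wr+d+Bu_k)\Big\|\le\nu\varepsilon\sqrt n.\tag{16}$$

*Step 2: a random reference.* Let $r=r^0+\varepsilon v$ with $v$ uniform on $[-1,1]^n$. Set
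$$R=M^2/\nu,\qquad w(v)=\operatorname{sat}_R(\varepsilon Wv),\qquad y^0=Wr^0+d,\qquad \mathcal Y=\mathcal Y_{R+1}.$$
We have $|y-\operatorname{sat}_R(y)|\le y^2/R$ and $\mathbb E(W_iv)^4\le M^4$. Since $\varepsilon\le1$, the function $\|\varepsilon Wv-w(v)\|$ therefore has mean at most $\nu\varepsilon\sqrt n$. It is $\varepsilon M$-Lipschitz, so it is at most $2\nu\varepsilon\sqrt n$ outside an event of probability $e^{-cn}$.

Note that $\operatorname{sat}(y+w)=\operatorname{sat}(\operatorname{sat}_{R+1}(y)+w)$ whenever $|w|\le R$. Outside the exceptional event, (16) thus yields $y_1,\dots,y_T\in\mathcal Y$ with
$$\Big\|r^0+\varepsilon v-\frac1T\sum_{k=1}^T\operatorname{sat}(y_k+w(v))\Big\|\le3\nu\varepsilon\sqrt n.\tag{17}$$
Fix a $\nu\varepsilon\sqrt n$-net $\mathcal N$ of $\mathcal Y$ with $\log|\mathcal N|\le Cm\log(2/\varepsilon)$.

*Step 3: the recurrent drive does not help on average.* Fix $y\in\mathbb R^n$ and condition on all coordinates of $v$ except $v_i$. The function $f(v_i)=\operatorname{sat}(y_i+w_i(v))$ has difference quotients at most $\varepsilon\max\{W_{ii},0\}\le\varepsilon w_0$. Hence
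$$\mathbb E[v_if(v_i)]=\mathbb E[v_i(f(v_i)-f(0))]\le\varepsilon w_0/3.$$
Summing over $i$,
$$\mathbb E\big[v^\top\operatorname{sat}(y+w(v))\big]\le w_0\varepsilon n/3.\tag{18}$$

*Step 4: proof of (a).* Define
$$S(v)=\sup_{y\in\mathcal Y}v^\top\big(\operatorname{sat}(y)-r^0\big),\qquad f_y(v)=v^\top\big(\operatorname{sat}(y+w(v))-\operatorname{sat}(y)\big).$$
Taking the inner product of the vector in (17) with $v$ gives
$$\varepsilon\|v\|^2\le3\nu\varepsilon n+S(v)+\sup_{y\in\mathcal Y}f_y(v).\tag{19}$$

The function $S$ is $2\sqrt n$-Lipschitz. By Lemma VI.1 its mean is at most $C\sqrt{mn}$, which is at most $\nu\varepsilon n$ for $C_*$ large. Thus $S\le2\nu\varepsilon n$ outside an event of probability $e^{-c\varepsilon^2n}$.

Each $f_y$ is $2\varepsilon M\sqrt n$-Lipschitz. By (18), it exceeds $(w_0/3+\nu)\varepsilon n$ with probability at most $e^{-cn}$. In case (a),
$$\log|\mathcal N|\le Cn\varepsilon^2\log(2/\varepsilon)/C_*^2\le Cn/C_*^2,$$
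so for $C_*$ large we may take a union bound over $\mathcal N$. Since $|f_y-f_{y'}|\le2\sqrt n\|y-y'\|$, we obtain
$$\sup_{y\in\mathcal Y}f_y(v)\le(w_0/3+3\nu)\varepsilon n$$
outside an event of probability $e^{-cn}$.

Finally, $\|v\|^2\ge(1/3-\nu)n$ outside an event of probability $e^{-cn}$. Off the four exceptional events, (19) would give $10\nu=(1-w_0)/3\le9\nu$, which is false. This proves (a) for $c_*$ small enough.

*Step 5: proof of (b).* Replace each $y_k$ in (17) by a nearest point of $\mathcal N$. The bound becomes $4\nu\varepsilon\sqrt n$.

For a fixed tuple in $\mathcal N^T$, the left-hand side of (17) is a $(1+M)\varepsilon$-Lipschitz function of $v$. Pairing the vector inside the norm with $v/\sqrt n$ and using (18), we see that its mean is at least $(1-w_0)\varepsilon\sqrt n/3=10\nu\varepsilon\sqrt n$. It is therefore at most $4\nu\varepsilon\sqrt n$ with probability at most $e^{-cn}$.

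Since $T\le2/(1-\alpha)$, in case (b) there are at most $\exp(Cn/C_*)$ tuples. For $C_*$ large, a union bound together with the exceptional event of Step 2 proves (b). ∎

**Remark VI.3** *(Self-excitation):* The condition on $W_{ii}$ holds whenever there are no self-loops, as in the model of [2] and the rodent example of [1]. It cannot simply be dropped: for $W=I$ and $d=0$, every reference is an equilibrium under $u=0$. □

Combining the two directions answers Problem 1 in the following regime.

**Corollary VI.4** *(Square-root law):* Fix $\delta$, $M$, $w_0$ and a law as in Lemma III.1. There are $c_1,C_1>0$ such that, for $n$ large and $n^\delta\le m\le n$, the following holds with probability at least $1-1/n$ over $B$.

Let $\|W\|\le M$, let $W_{ii}\le w_0$ for all $i$, let $d$ be constant, and let $1-\alpha\le c_1m/n$. Let $\varepsilon_{\max}$ be the supremum of the radii $\varepsilon$ of cubes in $[-1,1]^n$ whose references can all be held with accuracy $c_*\varepsilon$. Then
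$$c_1\sqrt{m/n}\le\varepsilon_{\max}\le C_1\sqrt{m/n}.$$
The lower bound is attained from every initial state by the controller (12), built from $m$ samples.

*Proof.* By Lemma III.1 and (3), $\varepsilon_*=c\sqrt{m/n}$. For $c_1$ small we have $24(1-\alpha)/\varepsilon_*\le c_*\varepsilon_*$, so Theorem V.1 gives the lower bound. For $C_1$ large and $\varepsilon\ge C_1\sqrt{m/n}$, the relative volume in Theorem VI.2(a) is less than one. ∎

## VII. Arbitrary Input Matrices

Without incoherence, saturated samples still determine which references can be regulated regardless of the network. Suppose that $B$ has no zero row, and define
$$\mathcal T(B)=\operatorname{conv}\{\operatorname{sign}(Bu):Bu\text{ has no zero entry}\}.$$
Each vertex of this polytope can be recorded as the response $z_k$ to an input $u_k$ with $\min_i|B_iu_k|\ge L+1$. Given finitely many such samples, we use Blackwell's steering rule [17]: with $\zeta$ as in (12), apply the input $u_k$ that minimizes $\zeta(t)^\top z_k$.

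**Proposition VII.1** *(Network-independent regulation):*

1. Suppose that the convex hull of the recorded responses contains a ball of radius $\varrho>0$ centered at $r$. For all $W$ and $d(\cdot)$ satisfying (2), the rule makes the time average of $x$ converge to $r$, and
$$\|e(t)\|\le\alpha^t\|e(0)\|+4(1-\alpha)(n/\varrho+\sqrt n).$$
Such samples exist for every interior point $r$ of $\mathcal T(B)$.
2. If $r\notin\mathcal T(B)$, there is a constant $d\in\{-1,1\}^n$ such that, with $W=0$, no trajectory has time average $r$.
3. The polytope $\mathcal T(B)$ has nonempty interior if and only if no two rows of $B$ are parallel. In particular, two generic inputs suffice for any $n$.

*Proof.* For item 1, the response to $u_k$ is $z_k$ at every state. The rule gives $\zeta^\top(z-r)\le-\varrho\|\zeta\|$, so
$$\|\zeta(t+1)\|^2\le\|\zeta(t)\|^2-2\varrho\|\zeta(t)\|+4n.$$
Thus $\|\zeta\|$ cannot increase from a value above $2n/\varrho$, and it never exceeds $2n/\varrho+2\sqrt n$. The claims follow from (13) and the boundedness of $\xi$.

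For item 2, choose $v$ with $v^\top r>\max_{y\in\mathcal T(B)}v^\top y$, and let $d=-\operatorname{sign}v$. If $B_iu\ne0$, then
$$v_i\operatorname{sat}(d_i+B_iu)\le v_i\operatorname{sign}(B_iu).$$
Indeed, either the right-hand side is $|v_i|$, or $d_i$ and $B_iu$ have the same sign and equality holds. Summing, and extending to all $u$ by continuity, gives $v^\top z\le\max_{y\in\mathcal T(B)}v^\top y$. By (1), the time averages of $x$ and $z$ have the same limit points, so $r$ is not one of them.

For item 3, parallel rows force an identity $y_i=\pm y_j$ on $\mathcal T(B)$. If there are none, each hyperplane $B_iu=0$ has a point that lies on no other. Crossing it there produces two sign vectors that differ only in entry $i$. Since $\mathcal T(B)$ is convex and symmetric, it contains half their difference and its negative. It therefore contains all signed coordinate vectors. ∎

**Remark VII.2** *(A fixed number of inputs):* Up to signs, scaling and a change of basis, the rows of $B$ represent $n$ points of $\mathbb R^{m-1}$. The inclusion $Q(0,\varepsilon)\subseteq\mathcal T(B)$ says that halfspaces $\varepsilon$-shatter these points in the sense of [10]. By [10, Theorem 6], for fixed $m\ge2$ the largest such $n$ is of order $\varepsilon^{-2(m-1)/m}$. The best network-independent radius is then of order $n^{-1/2-1/(2m-2)}$. Some growth of $m$ with $n$ is therefore needed for a network-independent radius of order $\sqrt{m/n}$. □

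## VIII. Conclusions and Future Work

For random input weights, $m\ge n^\delta$ and fast enough sampling, $m$ inputs can set all $n$ firing rates independently over a fraction of order $\sqrt{m/n}$ of their range. One saturated sample per input suffices for the design. For networks with bounded spectral norm and weak self-excitation, neither an exact model nor a better input matrix improves this order.

The results are asymptotic. Our constants deteriorate at least exponentially in $1/\delta$, and we have not tested the controllers numerically. The designs also use strong inputs and exact measurements of the full state. It remains open to find the sharp constant, to remove the logarithm from the sampling bound, and to determine the attainable range under weak inputs or partial measurements.
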